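\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[title]{appendix}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{What Exact Wasserstein GANs Learn:\\ Deconvolution in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein GAN with an unconstrained discriminator needs exponentially many samples to learn even a Gaussian distribution. In this paper, we determine what it learns from polynomially many samples when the data is a signal observed in high-dimensional white noise. It learns the distribution of the \emph{signal}. We first show that the unregularized transport loss, optimized over the noise directions, equals a constant plus an \emph{entropic} transport cost, up to a vanishing error. The regularization parameter is exactly the one at which entropic transport becomes maximum-likelihood deconvolution. We then prove a matching oracle inequality for every loss $W_p$ with $1\le p\le 2$ and for arbitrary nonlinear generator classes that are too small to memorize the sample. As a consequence, all low-dimensional projections of the trained model converge uniformly to those of the signal, although the GAN is told neither the noise level nor where the signal lies. On the spiked Gaussian benchmark, the result is probabilistic PCA instead of PCA. Finally, for Gaussian data with a general covariance, we show that the amount of noise removed is given by reverse water-filling at rate $\log n$.
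\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) \cite{goodfellow} fit a probability model by making its samples hard to tell apart from the data. In the optimal transport formulation \cite{wgan,lqg}, one observes $n$ i.i.d.\ samples from a distribution $\mu$ on $\RR^d$, forms their empirical distribution $\mu_n$, and solves
\begin{align}\label{opt:gan}
\min_{\nu\in\cG}~W_p(\mu_n,\nu),
\end{align}
where $\cG$ is the set of distributions that the generator can produce. We call \eqref{opt:gan} the \emph{exact} GAN, since its discriminator ranges over all Kantorovich potentials. The case $p=1$ is WGAN, and the case $p=2$ is W2GAN.

Feizi, Farnia, Ginart and Tse \cite{lqg} studied W2GAN with linear generators and Gaussian data. They showed that its population solution is PCA. They also showed that its empirical solution converges only at the rate $n^{-2/d}$, even if the generator has a single parameter, and they concluded that the discriminator has to be constrained. A slow rate, however, says only that the exact GAN misses the data distribution. Where does it go instead? Does its solution have a statistical meaning when $n$ is polynomial in $d$? Does the answer depend on the generator being linear? We address these questions here.

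\subsection{An Example}

Let the data be Gaussian with covariance $\bK=\bK_S+\sigma^2\bI$, where $\bK_S$ has fixed rank. Let the generator be a $d\times r$ matrix $\bG$ applied to standard Gaussian randomness. By \cite{lqg}, the population solution keeps the top $r$ eigenvalues of $\bK$, including their noise component $\sigma^2$. Now take, say, $r=d$ and $n=d^3$. We will see that the empirical solution satisfies
\[
\|\hat\bG\hat\bG^t-\bK_S\|_{\rm op}\to0\qquad\text{in probability as } d\to\infty .
\]
Thus, the GAN subtracts precisely $\sigma^2$ from every eigenvalue. This is the correction made by maximum likelihood in probabilistic PCA \cite{ppca}. Yet \eqref{opt:gan} contains no noise model, no likelihood and no regularizer.

\subsection{Exact GANs Deconvolve}

The example is an instance of a phenomenon that needs neither a Gaussian signal nor a linear generator. We establish it in three steps.

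First, we compute the expected W2GAN loss up to an additive $o(1)$, although the loss itself is of order $d$ (Section \ref{sec:loss}). After the noise directions are optimized out, what remains is an entropic transport cost with regularization $2\sigma^2$ (Theorem \ref{thm:loss}). Second, we show that this description survives training, for every $p\in[1,2]$ and every generator class with metric entropy $o(n/\log^2n)$ (Section \ref{sec:gen}, Theorem \ref{thm:oracle}). Third, we deduce that the exact GAN is a consistent method for blind deconvolution (Section \ref{sec:deconv}, Theorem \ref{thm:deconv}). Section \ref{sec:water} gives a coarser result that holds for all Gaussian covariances and identifies the rate $n^{-2/d}$ of \cite{lqg} as a water level.

\subsection{Prior Work}

Three lines of work are relevant.

(1) \emph{Generalization.} The failure of unconstrained discriminators was shown in \cite{arora} for generators that can memorize, and in \cite{lqg,zjt} for linear generators. These are the closest earlier results. They bound the error from below but do not identify the learned distribution. Reference \cite{stanczuk} argues, partly through experiments, that the empirical Wasserstein loss favors blurred averages of the data. Positive results usually constrain the discriminator (e.g., \cite{lqg,bmr,zjt,sal}) or search explicitly over low-dimensional projections \cite{nwr}.

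(2) \emph{Formulation.} Population solutions for linear generators are studied in \cite{lqg,chosuh} for Gaussian data and in \cite{huang,wangwei} for non-Gaussian data. Entropic regularization is added to the GAN objective explicitly in \cite{genevay}, among others. Rigollet and Weed \cite{rw} proved that entropic transport performs maximum-likelihood deconvolution when its parameter is matched to the noise variance. Reshetova, Bai, Wu and \"Ozg\"ur \cite{reshetova} proved that the entropic GAN soft-thresholds PCA on the benchmark of \cite{lqg}. Our contribution is that the \emph{unregularized} GAN on a finite sample behaves as an entropic GAN, and selects the matched parameter by itself.

(3) \emph{Random utilities and random coding.} It is known that adding Gumbel noise to a transport problem produces entropic regularization \cite{galichon,taskesen}. In our setting no noise is added: the Gumbel variables arise as extreme values of the sample. The coupling in our upper bound is the exponential race used by Li and El Gamal \cite{liel}. Section \ref{sec:water} uses soft covering \cite{cuff} and is related to information-constrained transport \cite{bwo}.

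\section{From Wasserstein GANs to Entropic GANs}\label{sec:loss}

Throughout, $L=\log n$, and $n$ is larger than an absolute constant. The letter $C$ denotes absolute constants. For a subspace $V$, we write $P_V$ for the orthogonal projection onto $V$ and $\nu_V$ for the image of $\nu$ under $P_V$. All distributions have finite second moments.

\subsection{The Data Model}

Let $V\subset\RR^d$ have dimension $k$, where $1\le k\le L$. We assume that $Y\sim\mu$ has the form
\begin{align}\label{eq:model}
Y=A+N,\qquad N\sim\cN\big(0,\sigma^2(\bI-P_V)\big)\ \text{ independent of } A,\qquad \epsilon^2:=\EE\|A-P_VA\|^2 .
\end{align}
So the data is arbitrary inside $V$. Outside $V$ it is white noise plus an arbitrary remainder of energy $\epsilon^2$. Neither $V$ nor $\sigma$ is known to the learner.

\subsection{Entropic Transport Revisited}

For a cost $c\ge0$, define
\begin{align}\label{eq:eot}
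\cE_c(\alpha,\beta):=\inf_{Y\sim\alpha,\,Z\sim\beta}\ \EE\,c(Y,Z)+2\sigma^2I(Y;Z),
\end{align}
where $I$ is the mutual information. We write $\cE$ when $c(y,z)=\|y-z\|^2$. We write $\cE_L$ for the truncated cost $c_L(y,z)=\min\{\|y-z\|^2,\sigma^2L\}$, whose truncation level grows with $n$. The Gibbs variational principle, applied conditionally on $Y$, shows that every coupling of $\alpha$ and $\beta$ satisfies
\begin{align}\label{eq:gibbs}
\EE\,c(Y,Z)+2\theta I(Y;Z)\ \ge\ -2\theta\,\EE\log\int e^{-c(Y,z)/2\theta}\beta(dz)\qquad(\theta>0).
\end{align}
For the quadratic cost and $\theta=\sigma^2$, the right side is, up to constants, the negative log-likelihood of the model $\beta*\cN(0,\sigma^2\bI)$. This is the link to deconvolution found in \cite{rw}.

\subsection{The Expected Loss}

Let $\beta$ be a distribution on $V$. Let $\Pi$ be the orthogonal projection onto any $m$-dimensional subspace of $V^\perp$, where $m\ge L^3$. We call
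\begin{align}\label{eq:pad}
\beta^+:=\beta*\cN\Big(0,\frac{2\sigma^2L}{m}\Pi\Big)
\end{align}
a \emph{padding} of $\beta$. A generator for $\beta$ can produce $\beta^+$ using $m$ spare latent coordinates. The added variance in any one direction tends to zero. Our error terms are expressed through
\begin{align}\label{eq:delta0}
M:=k^2+\frac{1}{\sigma^{4}}\Big(\EE\|P_VY\|^4+\int\|z\|^4\beta(dz)\Big),\qquad
\delta_0:=\frac{\epsilon^2}{\sigma^2}+M\,\frac{\log^2L}{L}+\sqrt{\frac{L^3}{m}} ,
\end{align}
and we assume $M<\infty$. Let $\gamma$ be Euler's constant, and put $c_n:=L-\frac12\log(4\pi L)+\gamma$.

\begin{theorem}\label{thm:loss}
In the model \eqref{eq:model},
\[
\EE\,W_2^2(\mu_n,\beta^+)\ \le\ \sigma^2(d-k-2c_n)+\cE(\mu_V,\beta)+C\sigma^2\delta_0 .
\]
Conversely, every distribution $\nu$ on $\RR^d$ with $\nu_V=\beta$ satisfies
\[
\EE\,W_2^2(\mu_n,\nu)\ \ge\ \sigma^2(d-k-2c_n)+\cE(\mu_V,\beta)-C\sigma^2\delta_0 .
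\]
\end{theorem}

Here is the intuition. Suppose a generated point has a component of length $\tau$ in $V^\perp$. Its inner products with the $n$ noise vectors are independent Gaussians, and the largest of them is about $\sigma\tau\sqrt{2L}$. The generator pays $\tau^2$ and gains about $2\sigma\tau\sqrt{2L}$, so it chooses $\tau=\sigma\sqrt{2L}$. The largest inner products fluctuate like Gumbel variables of scale $\sigma\tau/\sqrt{2L}$, and at the optimal $\tau$ this scale is $\sigma^2$, whatever $n$ and $d$ are. Hence, each nat that the coupling spends on matching the coordinates in $V$ costs $2\sigma^2$ in the noise directions.

\section{Generalization}\label{sec:gen}

Theorem \ref{thm:loss} concerns a fixed generator. We now let the generator be trained on the sample. We measure the size of $\cG$ by a number $B\ge0$ such that $\cG$ is covered by at most $e^B$ balls of radius $\sigma/d$ in the $W_2$ distance. To control the trained model outside $V$ as well, we define
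\begin{align}\label{eq:F}
\cF(\nu):=\sup_{V'\supseteq V,\ \dim V'\le 2k}\Big\{\cE_L(\mu_{V'},\nu_{V'})-\sigma^2(\dim V'-k)\Big\}.
\end{align}

\begin{theorem}\label{thm:oracle}
In the model \eqref{eq:model}, let $1\le p\le2$. Let $\hat\nu\in\cG$ be any measurable function of the sample such that $W_p(\mu_n,\hat\nu)\le W_p(\mu_n,\beta^+)$. Then
\[
\EE\,\cE_L(\mu_V,\hat\nu_V)\ \le\ \EE\,\cF(\hat\nu)\ \le\ \cE(\mu_V,\beta)+C\sigma^2\delta,
\qquad\text{where }\ \delta:=\delta_0+\sqrt{\frac{BL^2}{n}} .
\]
\end{theorem}

In particular, a solution of \eqref{opt:gan} competes in the entropic objective with every $\beta$ that has a padding in $\cG$. No structure is required of $\cG$ other than its size. The data need not be realizable, and the regularization $2\sigma^2$ is the same for WGAN and W2GAN.

Some bound on $B$ is needed to exclude memorization. Indeed, let $\epsilon=0$ and project the sample onto a subspace of dimension $k+\lceil3L\rceil$ that contains $V$. The resulting distribution is described by $O(nL)$ numbers and retains all of the noise in $V$. Its expected squared loss is at most $\sigma^2(d-k-3L)$, which is below the value in Theorem \ref{thm:loss}.

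\section{Deconvolution}\label{sec:deconv}

Now suppose that
\begin{align}\label{eq:conv}
Y=S+\sigma\Gamma,\qquad \Gamma\sim\cN(0,\bI_d)\ \text{ independent of } S .
\end{align}
This is of the form \eqref{eq:model} for every subspace $V$, with $A=S+\sigma P_V\Gamma$ and $\epsilon^2=\EE\|S-P_VS\|^2$.

\begin{theorem}\label{thm:deconv}
In the model \eqref{eq:conv}, let $\beta$ be the distribution of $P_VS$, and let $\hat\nu$ be as in Theorem \ref{thm:oracle}. Define $\delta$ as before, with $M$ replaced by $k^2+\sigma^{-4}\EE\|S\|^4$. Then
\[
\EE\ \sup_{\dim U\le k}\ \TV^2\Big(\big(\hat\nu*\cN(0,\sigma^2\bI)\big)_U,\ \mu_U\Big)\ \le\ C\delta ,
\]
where the supremum is over all subspaces $U\subset\RR^d$ of dimension at most $k$. Consequently,
\begin{align}\label{eq:cf}
\EE\ \sup_{\omega\in\RR^d}\ e^{-\sigma^2\|\omega\|^2}\Big|\int e^{\mathrm i\langle\omega,z\rangle}\hat\nu(dz)-\EE\,e^{\mathrm i\langle\omega,S\rangle}\Big|^2\ \le\ C\delta .
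\end{align}
\end{theorem}

So the trained model matches the data only after the noise is added back. By itself, it matches the signal. The supremum covers projections chosen after seeing the data and the trained model. The signal need not lie in a subspace. For example, if $S$ consists of the first $d$ coordinates of a fixed random element of $\ell^2$ with a finite fourth moment, then $\epsilon\to0$ when $k\to\infty$ arbitrarily slowly.

\begin{corollary}\label{cor:ex}
Let $\sigma=1$, $1\le p\le2$ and $n,d\to\infty$. Let $\hat\nu$ solve \eqref{opt:gan} in the model \eqref{eq:conv}.
\begin{itemize}
\item[(a)] Let $S$ be the output of a ReLU network with $l\ge1$ hidden layers and standard Gaussian input, whose weight matrices and biases have norms at most $b$, where $b\ge2$. Suppose that $\EE\|S\|^4=O(1)$ and that $\epsilon\to0$ for some subspaces of dimension $k=o(\sqrt L/\log L)$. Enlarge the architecture by $m$ inputs and by $2m$ neurons per hidden layer, where $L^3\ll m\le d-k$. Let $\cG$ consist of all such networks with the same norm bound, and let $P$ be their number of parameters. If $n\gg Pl\log(Pb)\,L^2$, then both left sides in Theorem \ref{thm:deconv} tend to zero.
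\item[(b)] Let $S\sim\cN(0,\bK_S)$, where $\bK_S$ has bounded rank and bounded norm. Let $\cG$ consist of the linear generators $\bG\in\RR^{d\times r}$ with $\|\bG\|_F\le d$. If $L^3\ll r\le d$ and $n\gg drL^3$, then $\|\hat\bG\hat\bG^t-\bK_S\|_{\rm op}\to0$ in probability.
\end{itemize}
\end{corollary}

\section{General Covariances}\label{sec:water}

The preceding results use a flat noise floor with many more than $\log n$ dimensions. For Gaussian data, we can drop this assumption at the price of a coarser error. Let $\mu=\cN(0,\bK)$, where $\bK$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $0<\theta<\lambda_1$, let $V$ now be the span of the eigenvectors with $\lambda_i>\theta$, and put
\[
\nu_\theta:=\cN\big(0,(\bK-\theta\bI)_+\big),\qquad R(\theta):=\frac12\sum_{\lambda_i>\theta}\log\frac{\lambda_i}{\theta}.
\]
These are the output distribution and the rate of reverse water-filling at level $\theta$. For densities $f$ and $\tilde f$, let $D_{1/2}(f,\tilde f)=-2\log\int (f\tilde f)^{1/2}$ be the R\'enyi divergence of order $1/2$.

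\begin{theorem}\label{thm:water}
Suppose that $t:=L-R(\theta)\ge1$ and that $|\cG|\le e^B$. If $\hat\nu\in\cG$ satisfies $W_2(\mu_n,\hat\nu)\le W_2(\mu_n,\nu_\theta)$, then
\[
\EE\,D_{1/2}\big(\mu_V,\ \hat\nu_V*\cN(0,\theta P_V)\big)\ \le\ t+\frac{3\lambda_1L}{\theta}\,e^{-t^2/8L}+\frac{2B}{n}.
\]
\end{theorem}

If $t^2=8L\log(L\lambda_1/\theta)$, the bound is $t+3+2B/n$. For example, let $\bK=\bI$, let $L$ be proportional to $d$, and let the generators be $\cN(0,s^2\bI)$ with $s$ in a grid of polynomial size that contains $\sqrt{1-\theta}$. Then $\theta=n^{-2/d}+o(1)$, and the divergence equals $d\log\frac{1+v}{2\sqrt v}$ with $v=\hat s^2+\theta$. Since the bound is $o(d)$, we get
\[
\hat s^2=1-n^{-2/d}+o_{\PP}(1).
\]
Thus, in this regime, the error $n^{-2/d}$ found in \cite{lqg} is the variance of the noise that the GAN removes.

\section{Discussion}

The curse of dimensionality of exact Wasserstein GANs takes the form of a structured bias. A sample of size $n$ lets the coupling carry at most $\log n$ nats. High-dimensional noise puts a fixed price on each nat, and at this price the transport problem is a maximum-likelihood deconvolution. If the goal is to reproduce the noisy data, the bias is harmful, and one should constrain the discriminator as in \cite{lqg}. If the goal is the clean signal, the unconstrained discriminator already points to it.

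Our results have limitations. The error in Theorems \ref{thm:loss}--\ref{thm:deconv} decays only logarithmically in $n$, so they identify a limit and do not provide an efficient estimator. Convergence holds for projections and not in the full Wasserstein distance, since the padding has total variance $2\sigma^2\log n$. The noise is assumed to be Gaussian. Finally, the theorems apply to any generator whose loss is at most that of $\beta^+$, but we do not show that gradient methods find one.

\begin{appendices}

\section{Gaussian and Gumbel Variables}

We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $\xi_1,\dots,\xi_n$ be independent standard Gumbel variables, so that $\PP(\xi_i\le x)=\exp(-e^{-x})$ and $\EE\xi_i=\gamma$. For a probability vector $\pi$, the variable $\max_i(\xi_i+\log\pi_i)$ is standard Gumbel, and the maximizing index has distribution $\pi$.
\item[(F2)] (Sudakov--Fernique \cite{vitale}.) Let $X,X'$ be centered Gaussian vectors with $\EE(X_i-X_j)^2\le\EE(X'_i-X'_j)^2$ for all $i,j$. Then $\EE\max_i(X_i+b_i)\le\EE\max_i(X_i'+b_i)$ for all constants $b_i$.
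\item[(F3)] (See \cite{nutz}.) For $\sigma=1$, the infimum $\cE(\alpha,\beta)$ is attained by a coupling with density $e^u$ with respect to $\alpha\otimes\beta$. Here $u(y,z)=\phi_1(y)+\phi_2(z)-\|y-z\|^2/2$, with $\phi_1\in L^1(\alpha)$ and $\phi_2\in L^1(\beta)$.
\item[(F4)] (See \cite{blm}.) An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a\sqrt{2s}$ with probability at most $e^{-s}$. A function of $n$ independent variables, each of which can change it by at most $a$, exceeds its mean by $a\sqrt{ns/2}$ with probability at most $e^{-s}$. Every distribution $\alpha$ satisfies Talagrand's inequality $W_2^2(\alpha,\cN(0,\bI))\le2\,\mathrm{KL}(\alpha\|\cN(0,\bI))$.
\end{itemize}

Let $\Phi$ be the standard normal distribution function. The increasing map $\psi(x):=\Phi^{-1}(\exp(-e^{-x}))$ sends a standard Gumbel variable to a standard normal one. Put
\[
r_n:=\tfrac12\log(4\pi L),\qquad \kappa:=C_0\frac{\log^2L}{L},
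\]
where $C_0$ is a large absolute constant. Note that $c_n=L-r_n+\gamma$. We take $n$ large enough that $1/L\le\kappa\le1/4$.

\begin{lemma}\label{lem:psi}
We have
\begin{align}
\tfrac12\psi(x)_+^2&\le x_+-r_n+\kappa\big(1+(L-x_+)_+\big)&&\text{for all }x\in\RR,\label{eq:psi1}\\
\sqrt{2L}\,\psi(x)-L&\ge x-r_n-\kappa\big(1+(x-L)^2\big)&&\text{for all }x\ge0.\label{eq:psi2}
\end{align}
\end{lemma}

\begin{proof}
For $x\ge2$ we have $\psi(x)\ge1$ and $1-\Phi(\psi(x))=e^{-x}(1+O(e^{-x}))$. The expansion $1-\Phi(y)=(2\pi y^2)^{-1/2}e^{-y^2/2}(1+O(y^{-2}))$ then gives
\begin{align}\label{eq:mills}
\tfrac12\psi(x)^2=x-\tfrac12\log(4\pi x)+O(\log x/x).
\end{align}

Suppose first that $x\ge L/2$. Then \eqref{eq:psi1} follows from \eqref{eq:mills} and $\frac12\log(L/x)\le(L-x)_+/L$. For \eqref{eq:psi2}, write $\sqrt{2L}\psi-L=\frac12\psi^2-\frac12(\psi-\sqrt{2L})^2$. By \eqref{eq:mills},
\[
\tfrac12\psi^2\ge x-r_n-\frac{|x-L|+C\log L}{L},\qquad
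(\psi-\sqrt{2L})^2\le\frac{(\psi^2-2L)^2}{2L}\le C\,\frac{(x-L)^2+\log^2L}{L}.
\]
These two bounds give \eqref{eq:psi2}.

Now suppose that $x<L/2$. We always have $\frac12\psi(x)_+^2\le x_++C$, and here $\kappa(L-x_+)\ge\kappa L/2\ge r_n+C$. This gives \eqref{eq:psi1}. If also $x\ge0$, the left side of \eqref{eq:psi2} is at least $\sqrt{2L}\psi(0)-L\ge-2L$. The right side is at most $L/2-\kappa L^2/4\le-2L$.
\end{proof}

\section{Proofs}

In the proofs of Theorems \ref{thm:loss}--\ref{thm:deconv}, we rescale so that $\sigma=1$. We write $Y_i=A_i+N_i$ for the samples and $\cD=(A_i,N_i)_{i\le n}$. A pair $(J,Z)$ is \emph{admissible for $\nu$} if, conditionally on $\cD$, the index $J$ is uniform on $\{1,\dots,n\}$ and $Z$ has distribution $\nu$. Thus, each of $J$ and $Z$ separately is independent of $\cD$. A coupling of $\mu_n$ and $\nu$, chosen measurably in $\cD$, defines an admissible pair. The independent coupling shows that
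\begin{align}\label{eq:EM}
\cE(\mu_V,\beta)\le CM .
\end{align}

\subsection{Proof of Theorem \ref{thm:loss}: the Lower Bound}

We prove a more general statement, which is also needed for Theorem \ref{thm:oracle}. Let $V'\supseteq V$ have dimension at most $2k$, and write $P'=P_{V'}$. Let $e_i(z)$ be the unit vector in the direction of $(\bI-P')(z-A_i)$. If this vector is zero, let $e_i(z)$ be a fixed unit vector orthogonal to $V'$. Define
\[
g_i(z):=\langle N_i,e_i(z)\rangle,\qquad \rho_i(z):=\big(g_i(z)_+^2+\|P'N_i\|^2\big)^{1/2},\qquad x_i(z):=\|Y_i-z\|^2-\|N_i\|^2 .
\]
With $v=\|(\bI-P')(z-A_i)\|$, we have $\|(\bI-P')(Y_i-z)\|^2=\|N_i\|^2-\|P'N_i\|^2+v^2-2vg_i(z)$. Since $v^2-2vg\ge-g_+^2$ for $v\ge0$,
\begin{align}\label{eq:point}
x_i(z)\ \ge\ \|P'Y_i-P'z\|^2-\rho_i(z)^2 .
\end{align}

\begin{lemma}\label{lem:converse}
For every cost $c\ge0$ and every pair $(J,Z)$ admissible for $\nu$,
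\[
\EE\big[c(P'Y_J,P'Z)-\rho_J(Z)^2\big]\ \ge\ (1-2\kappa)\,\cE_c(\mu_{V'},\nu_{V'})-(\dim V'-k)-2c_n-6\kappa .
\]
\end{lemma}

\begin{proof}
Let $\cA=(A_i,P'N_i)_{i\le n}$. The vectors $(\bI-P')N_i$ are independent of $(\cA,Z)$, and $e_i(Z)$ is a function of $(\cA,Z)$. So, conditionally on $(\cA,Z)$, the $g_i(Z)$ are independent standard normal variables, and the $\xi_i:=\psi^{-1}(g_i(Z))$ are independent standard Gumbel variables.

Let $\pi$ be the conditional distribution of $J$ given $(\cA,Z)$, let $H(\pi)$ be its entropy, and let $\pi_*=\max_i\pi_i$. Put $I:=L-\EE H(\pi)$. Since $J$ and $Z$ are each independent of $\cA$,
\begin{align}\label{eq:dp}
I=I(J;Z\mid\cA)=I(\cA,J;Z)\ge I(P'Y_J;P'Z).
\end{align}

By (F1), $\Xi:=\max_i(\xi_i+\log\pi_i)$ is conditionally standard Gumbel. Let $\Xi'$ be an independent copy. Conditionally on $(\cA,Z)$, Jensen's inequality and (F1) give
\begin{align*}
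\EE(\xi_J)_+-H(\pi)&=\EE\big[(\xi_J)_++\log\pi_J\big]\le\EE\max\{\Xi,\log\pi_*\}\\
&\le\EE\max\{\Xi,\ \log\pi_*+\Xi'-\gamma\}=\gamma+\log(1+e^{-\gamma}\pi_*)\le\gamma+\pi_* .
\end{align*}
Moreover, $H(\pi)\le\log2+(1-\pi_*)L$, so $\EE\pi_*\le(I+1)/L$. Removing the conditioning,
\[
\EE(\xi_J)_+-L\le\gamma+1/L-(1-1/L)I .
\]

We now apply \eqref{eq:psi1}. We have $(L-x_+)_+=L-x_++(x-L)_+$ and $\EE(\xi_J-L)_+\le n\EE(\xi_1-L)_+\le1$. Therefore,
\[
\tfrac12\EE\,g_J(Z)_+^2\le L-r_n+(1-\kappa)\big(\EE(\xi_J)_+-L\big)+2\kappa\le c_n-(1-2\kappa)I+3\kappa .
\]
Finally, $\EE\|P'N_J\|^2=\dim V'-k$. The pair $(P'Y_J,P'Z)$ is a coupling of $\mu_{V'}$ and $\nu_{V'}$, so \eqref{eq:dp} gives $\EE c+2(1-2\kappa)I\ge(1-2\kappa)\cE_c(\mu_{V'},\nu_{V'})$.
\end{proof}

Take $V'=V$, the quadratic cost, and the admissible pair given by a $W_2$-optimal coupling. Then $\EE W_2^2(\mu_n,\nu)=d-k+\EE x_J(Z)$. The lower bound follows from \eqref{eq:point}, Lemma \ref{lem:converse} and \eqref{eq:EM}.

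\subsection{Proof of Theorem \ref{thm:loss}: the Upper Bound}

Put $a_i=P_VY_i$. We first solve an idealized problem in which the inner products with the padding are independent. We then compare it with the real problem.

\paragraph{Step 1: the entropic coupling.}
Let $\pi^*=e^u\,\mu_V\otimes\beta$ be the coupling in (F3), and let $I^*=\EE_{\pi^*}u$ be its mutual information. Since $\int e^{u(y,z)}\beta(dz)=1$, Jensen's inequality gives
\[
\phi_1(y)+\int\phi_2\,d\beta\le\frac12\int\|y-z\|^2\beta(dz).
\]
The symmetric inequality holds for $\phi_2$. Also, $\int\phi_1d\mu_V+\int\phi_2d\beta=\cE(\mu_V,\beta)/2\ge0$. Adding the two inequalities, we get $u(y,z)\le\|y\|^2+\|z\|^2+2\sqrt M$. Hence
\begin{align}\label{eq:u2}
\EE_{\pi^*}u_+^2\le CM .
\end{align}

\paragraph{Step 2: a race among the samples.}
Given $\cD$, define
\[
w(z):=\frac1n\sum_ie^{u(a_i,z)},\qquad \pi_i(z):=\frac{e^{u(a_i,z)}}{n\,w(z)} .
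\]
Draw $\bar Z$ from the probability distribution $w\beta$. Independently, draw i.i.d.\ standard Gumbel variables $\xi_i$, and put $\zeta_i=\psi(\xi_i)$. Let $J$ maximize $\xi_i+\log\pi_i(\bar Z)$, and let $\Xi$ be the maximum. By (F1), $\Xi$ is standard Gumbel, and given $\cD$ the pair $(J,\bar Z)$ has distribution $n^{-1}e^{u(a_i,z)}\beta(dz)$. So $J$ is uniform given $\cD$, and unconditionally $(a_J,\bar Z)\sim\pi^*$. We have
\[
\xi_J=L+\Xi-u',\qquad u':=\log\big(n\pi_J(\bar Z)\big)=u(a_J,\bar Z)-\log w(\bar Z).
\]
Note that $\EE\log w(\bar Z)\ge0$, since it is an expected KL divergence. Also $\EE e^{-u'}=\EE[1/w(\bar Z)]=1$. As $y_-^2\le e^{-y}$, the negative parts of $u'$ and $\log w(\bar Z)$ have second moments at most $1$. Together with \eqref{eq:u2}, this gives
\[
\EE\xi_J\ge L+\gamma-I^*,\qquad \EE(\xi_J-L)^2\le CM,\qquad \PP(\xi_J<0)\le CM/L^2 .
\]

Since $\xi_J\ge\Xi$ and $\psi(0)<0$, we have $\zeta_J\ge\psi((\xi_J)_+)-|\psi(\Xi)|\mathbf 1\{\xi_J<0\}$. The variable $\psi(\Xi)$ is standard normal. Splitting at the level $\sqrt L$, the last term has expectation at most $\sqrt L\,\PP(\xi_J<0)+e^{-L/2}\le CM/L^{3/2}$. Applying \eqref{eq:psi2} to $(\xi_J)_+$, we obtain
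\begin{align}\label{eq:race}
\sqrt{2L}\,\EE\zeta_J-L\ \ge\ c_n-I^*-C\kappa M .
\end{align}

\paragraph{Step 3: correcting the marginal.}
Given $\cD$, couple $\bar Z$ maximally with $Z_0\sim\beta$, independently of the $\xi_i$. Then $\PP(Z_0\ne\bar Z)=\frac12\EE\int|w-1|\,d\beta$. Split $e^u$ according to whether $u\le L/2$. For each $z$, the average of the first parts has variance at most $e^{L/2}/n=n^{-1/2}$. The second parts have total mean $\pi^*(u>L/2)$. By \eqref{eq:u2},
\[
\PP(Z_0\ne\bar Z)\le n^{-1/4}+\pi^*(u>L/2)\le CM/L^2 .
\]
Since $\EE\|a_J-Z_0\|^4\le CM$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:fix}
\EE\|a_J-Z_0\|^2\le\EE_{\pi^*}\|y-z\|^2+CM/L .
\end{align}

\paragraph{Step 4: comparison.}
Condition on $\cD$. For a centered Gaussian vector $X\in\RR^n$ independent of $Z_0$, let $\Psi(X)$ be the maximum of $\EE[X_{J'}-\frac12\|a_{J'}-Z_0\|^2]$ over all couplings of $(X,Z_0)$ with a uniform index $J'$. By Kantorovich duality,
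\[
\Psi(X)=\inf_{b\in\RR^n}\Big\{\EE\max_i\big(X_i-\tfrac12\|a_i-Z_0\|^2-b_i\big)+\frac1n\sum_ib_i\Big\}.
\]
By (F2), applied for each $b$ and each value of $Z_0$, the functional $\Psi$ is monotone in the variances of the increments of $X$.

Let $Z_1\sim\cN(0,\frac{2L}m\Pi)$ be independent of $Z_0$, so that $Z_0+Z_1\sim\beta^+$. Let $X_i=\langle Y_i,Z_1\rangle$. Expanding the square,
\[
W_2^2(\mu_n,\beta^+)\le\frac1n\sum_i\|Y_i-a_i\|^2+2L-2\Psi(X).
\]
Put
\[
\tau:=\sqrt{2L}\,\min\Big\{1,\ \min_{i\ne j}\frac{\|\Pi(Y_i-Y_j)\|}{\sqrt{2m}}\Big\}.
\]
Then $\EE[(X_i-X_j)^2\mid\cD]\ge2\tau^2$ for $i\neq j$, so $\Psi(X)\ge\Psi(\tau\zeta)$. We bound $\Psi(\tau\zeta)$ from below using the index $J$ of Step 2. Since $\EE[\zeta_J\mid\cD]\le\EE\max_i\zeta_i\le\sqrt{2L}$,
\[
\Psi(X)\ge\EE\Big[\sqrt{2L}\,\zeta_J-\tfrac12\|a_J-Z_0\|^2\ \Big|\ \cD\Big]-\sqrt{2L}\,\big(\sqrt{2L}-\tau\big).
\]

Given $A_i$ and $A_j$, the variable $\|\Pi(Y_i-Y_j)\|/\sqrt2$ is the norm of a shifted standard Gaussian vector in $\RR^m$. Its mean is at least $\sqrt m-1$. By (F4) and a union bound over the pairs, $\EE(\sqrt{2L}-\tau)\le C\sqrt{2L}\sqrt{L/m}$. Moreover, $\EE\|Y_i-a_i\|^2=d-k+\epsilon^2$. Taking expectations and using \eqref{eq:race} and \eqref{eq:fix}, we get
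\[
\EE W_2^2(\mu_n,\beta^+)\le d-k+\epsilon^2-2c_n+\big(\EE_{\pi^*}\|y-z\|^2+2I^*\big)+C\kappa M+C\sqrt{L^3/m}.
\]
The term in parentheses is $\cE(\mu_V,\beta)$. This completes the proof.

\subsection{Proof of Theorem \ref{thm:oracle}}

The first inequality follows by taking $V'=V$ in \eqref{eq:F}. For the second, we may assume $B\le n$, because otherwise $\delta\ge L\ge\cF(\hat\nu)$. Define the centered loss
\[
\ell(\nu):=\frac2p\,d^{1-p/2}\Big(W_p^p(\mu_n,\nu)-\frac1n\sum_i\|N_i\|^p\Big).
\]
It is the minimum of $\EE[h_J(x_J(Z))\mid\cD]$ over admissible pairs, where
\[
h_i(x):=\frac2p\,d^{1-p/2}\big((\|N_i\|^2+x)^{p/2}-\|N_i\|^p\big),\qquad x\ge-\|N_i\|^2 .
\]

\paragraph{Step 1: linearizing the loss.}
Let $\Omega_0$ be the event that $|\,\|N_i\|^2/d-1|\le\eta:=C_1\sqrt{L/d}$ for all $i$. For a large constant $C_1$, chi-square tail bounds give $\PP(\Omega_0^c)\le1/n$. Since $d\ge m\ge L^3$, we have $\eta\le C_1/L\le 1/2$ and $\eta(L+M)\le C\delta_0$.

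For $0\le a\le1$ and $y\ge-1$, we have $ay-(1-a)y^2\le(1+y)^a-1\le ay$. Here the lower bound follows from the binomial series when $y\le0$, and from Taylor's formula when $y\ge0$. Taking $a=p/2$ gives
\begin{align}\label{eq:lin}
\omega_i\big(x-x^2/\|N_i\|^2\big)\le h_i(x)\le \omega_ix,\qquad \omega_i:=(\|N_i\|^2/d)^{p/2-1}.
\end{align}
On $\Omega_0$ we have $|\omega_i-1|\le2\eta$.

\paragraph{Step 2: a lower bound for one generator.}
Fix a non-random $\nu$. Choose a non-random $V'$ that attains the supremum in $\cF(\nu)$ to within $\kappa$, and define $\rho_i$ using this $V'$. Put
\[
\bar x_i(z):=c_L(P'Y_i,P'z)-\min\{\rho_i(z)^2,16L\},\qquad y_i(z):=(\rho_i(z)^2-16L)_+ .
\]
Then $|\bar x_i|\le16L$ and $y_i\le\rho_i^2\le\|N_i\|^2$. By \eqref{eq:point}, $x_i\ge\bar x_i-y_i\ge-\|N_i\|^2$. Also $(\bar x_i-y_i)^2/\|N_i\|^2\le CL^2/d+2y_i$ on $\Omega_0$. Since $h_i$ is increasing, \eqref{eq:lin} gives $h_i(x_i)\ge\bar x_i-6y_i-C\eta L$ on $\Omega_0$. Therefore, on $\Omega_0$,
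\begin{align}\label{eq:TR}
\ell(\nu)\ge T-6\big(8\sqrt L\,Q+Q^2\big)-C\eta L,
\end{align}
where, with both extrema taken over admissible pairs,
\[
T:=\inf\EE[\bar x_J(Z)\mid\cD],\qquad Q:=\sup\EE\big[(\rho_J(Z)-4\sqrt L)_+^2\mid\cD\big]^{1/2}.
\]

Lemma \ref{lem:converse} gives $\EE T\ge(1-2\kappa)\cF(\nu)-2c_n-C\kappa k$. Changing one pair $(A_i,N_i)$ changes $T$ by at most $17L/n$. By (F4), $T\ge\EE T-CL\sqrt{s/n}$ with probability at least $1-e^{-s}$.

To control $Q$, condition on $(A_i)_{i\le n}$. Each $\rho_i(z)$ is a $1$-Lipschitz function of $N_i$, so $Q$ is an $n^{-1/2}$-Lipschitz function of $(N_i)_{i\le n}$. Moreover, $\rho_i(z)$ is at most the norm of a standard Gaussian vector of dimension at most $k+1\le2L$. Hence $\PP(\rho_i(z)>4\sqrt L+v)\le n^{-2}e^{-v^2/2}$ for $v\ge0$, and
\[
\EE Q^2\le\sum_i\int\EE(\rho_i(z)-4\sqrt L)_+^2\,\nu(dz)\le2/n .
\]
By (F4), $Q\le\sqrt{2/n}+\sqrt{2s/n}$ with probability at least $1-e^{-s}$.

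Take $s=B+L$. By \eqref{eq:TR}, on $\Omega_0$ and outside an event of probability at most $2e^{-B}/n$,
\begin{align}\label{eq:one}
\ell(\nu)\ge(1-2\kappa)\cF(\nu)-2c_n-C\delta .
\end{align}

\paragraph{Step 3: all generators.}
Let $\Omega\subseteq\Omega_0$ be the event on which \eqref{eq:one} holds for all centers of the cover of $\cG$. Then $\PP(\Omega^c)\le3/n$. Let $\nu'$ be a center with $W_2(\hat\nu,\nu')\le1/d$. The cost $c_L$ is $2\sqrt L$-Lipschitz in $z$. Gluing couplings and using the data processing inequality, we get $|\cF(\hat\nu)-\cF(\nu')|\le2\sqrt L/d$.

Put $\lambda=d^{-3/2}$. By convexity, $(a+b)^p\le(1+\lambda)a^p+2\lambda(b/\lambda)^p$ for $a,b\ge0$. With the triangle inequality, this gives
\[
W_p^p(\mu_n,\nu')\le(1+\lambda)W_p^p(\mu_n,\hat\nu)+2\lambda d^{p/2}.
\]
So $\ell(\nu')\le(1+\lambda)\ell(\hat\nu)+C/\sqrt d$ on $\Omega_0$. Since $\ell(\hat\nu)\le\ell(\beta^+)$, on $\Omega$ we have
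\begin{align}\label{eq:all}
(1-2\kappa)\cF(\hat\nu)\le(1+\lambda)\ell(\beta^+)+2c_n+C\delta .
\end{align}

\paragraph{Step 4: the loss of the padding.}
Let $(J,Z)$ be a $W_2$-optimal admissible pair for $\beta^+$, and write $x=x_J(Z)$. By Theorem \ref{thm:loss},
\[
\EE x\le\cE(\mu_V,\beta)-2c_n+C\delta_0 .
\]
By \eqref{eq:point} with $V'=V$, we have $x_-\le\max_ig_i(Z)^2$, so $\EE x_-^2\le CL^2$. With \eqref{eq:EM}, this gives $\EE|x|=\EE x+2\EE x_-\le C(M+L+\delta_0)$. On $\Omega$, \eqref{eq:lin} gives $(1+\lambda)\ell(\beta^+)\le\EE[x+5\eta|x|\mid\cD]$. Hence
\[
\EE\big[\mathbf 1_\Omega(1+\lambda)\ell(\beta^+)\big]\le\EE x+\EE[x_-\mathbf 1_{\Omega^c}]+5\eta\,\EE|x|\le\cE(\mu_V,\beta)-2c_n+C\delta_0 .
\]
Combining this with \eqref{eq:all}, we get $(1-2\kappa)\EE[\mathbf 1_\Omega\cF(\hat\nu)]\le\cE(\mu_V,\beta)+C\delta$. Finally, $\EE[\mathbf 1_{\Omega^c}\cF(\hat\nu)]\le3L/n$, and $\kappa\,\cE(\mu_V,\beta)\le C\delta_0$ by \eqref{eq:EM}. This completes the proof.

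\subsection{Proof of Theorem \ref{thm:deconv}}

The quantity $M$ in \eqref{eq:delta0} is at most $C(k^2+\EE\|S\|^4)$, so Theorem \ref{thm:oracle} holds with the new value of $M$. Fix $\nu$ and a subspace $U$ with $\dim U\le k$. Let $V'=V+U$, $k'=\dim V'$ and $Y'=P_{V'}Y$. Let $f$ and $\tilde f$ be the densities on $V'$ of $\mu_{V'}$ and $\nu_{V'}*\cN(0,P_{V'})$. Put $\chi(y):=-\log((2\pi)^{k'/2}f(y))$.

Since $I(P_{V'}S;Y')=\EE\chi(Y')-k'/2$, the data processing inequality gives
\begin{align}\label{eq:chi}
2\EE\chi(Y')-(k'-k)=k+2I(P_{V'}S;Y')\ge k+2I(P_VS;P_VY)\ge\cE(\mu_V,\beta).
\end{align}
The last step uses the coupling $(P_VY,P_VS)$ in \eqref{eq:eot}. By Jensen's inequality, $0\le\chi(y)\le\|y\|^2+\EE\|S\|^2$. Therefore $\EE(\chi(Y')-L/4)_+\le\EE\chi(Y')^2/L\le CM/L$.

Next, $e^{-c_L(y,z)/2}\le e^{-\|y-z\|^2/2}+e^{-L/2}$, so
\[
\int e^{-c_L(y,z)/2}\nu_{V'}(dz)\le e^{-\chi(y)}\,e^{(\chi(y)-L/4)_+}\Big(\frac{\tilde f(y)}{f(y)}+e^{-L/4}\Big).
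\]
We insert this in \eqref{eq:gibbs} and use $-\log v\ge2(1-\sqrt v)$. This yields
\[
\cE_L(\mu_{V'},\nu_{V'})\ge2\EE\chi(Y')+4\Big(1-\int(f\tilde f)^{1/2}\Big)-4e^{-L/8}-CM/L .
\]
We have $\TV^2(f,\tilde f)\le2(1-\int(f\tilde f)^{1/2})$, and total variation does not increase when we project from $V'$ to $U$. Using \eqref{eq:chi} and taking the supremum over $U$,
\[
\cF(\nu)\ge\cE(\mu_V,\beta)+2\sup_{\dim U\le k}\TV^2\big((\nu*\cN(0,\bI))_U,\mu_U\big)-CM/L .
\]
The first claim follows by taking $\nu=\hat\nu$ and applying Theorem \ref{thm:oracle}. For \eqref{eq:cf}, let $U$ be the span of $\omega$. Characteristic functions differ by at most twice the total variation distance, and convolution with $\cN(0,\bI)$ multiplies them by $e^{-\|\omega\|^2/2}$. This completes the proof.

\subsection{Proof of Corollary \ref{cor:ex}}

In each case, it suffices to check that $\beta^+\in\cG$ and $\delta\to0$.

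(a) Multiply the last layer of the network for $S$ by $P_V$. Carry the $m$ extra inputs through the hidden layers as their positive and negative parts. In the last layer, map them isometrically to the range of $\Pi$ and scale them by $\sqrt{2L/m}$. This network obeys the norm bound and generates $\beta^+$. On the bounded parameter set, the map from parameters to distributions is $(Pb)^{Cl}$-Lipschitz into $W_2$. Since $d\le P$, we can take $B\le CPl\log(Pb)$. So $\delta\to0$.

(b) Let $V$ be a subspace of bounded dimension that contains the range of $\bK_S$, and let $m=r-k$. Then $\epsilon=0$, $M=O(1)$ and $\beta^+\in\cG$. The map $\bG\mapsto\cN(0,\bG\bG^t)$ is $1$-Lipschitz from the Frobenius norm to $W_2$, so we can take $B=dr\log(3d^2)\le CdrL$. Thus $\delta\to0$. By \eqref{eq:cf},
\[
\sup_{\|\omega\|=1}\big|e^{-\omega^t\hat\bG\hat\bG^t\omega/2}-e^{-\omega^t\bK_S\omega/2}\big|\to0\qquad\text{in probability.}
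\]
Since $\|\bK_S\|_{\rm op}$ is bounded, the claim follows.

\subsection{Proof of Theorem \ref{thm:water}}

Write $R=R(\theta)$, $\bK_\theta=(\bK-\theta\bI)_+$ and $D=\sum_i\min\{\lambda_i,\theta\}$.

\paragraph{The loss of $\nu_\theta$.}
Represent $Y$ as $\bK_\theta^{1/2}X$ plus independent noise with covariance $\bK-\bK_\theta$, where $X$ is standard Gaussian on $V$. Then $\EE\|Y-\bK_\theta^{1/2}X\|^2=D$. The information density $\iota$ of $(X,Y)$ is distributed as $R+\frac12\sum_{\lambda_i>\theta}\varrho_i(\zeta_i^2-\zeta_i'^2)$, where $\varrho_i^2=1-\theta/\lambda_i$ and the $\zeta_i,\zeta_i'$ are independent standard normal variables. So, for $0<s\le1$,
\[
\EE e^{s(\iota-R)}=\prod_i(1-s^2\varrho_i^2)^{-1/2}\le\prod_i(1-\varrho_i^2)^{-s^2/2}=e^{s^2R}.
\]

Pick $J$ uniformly, and draw $\bar X$ from the conditional distribution of $X$ given $Y=Y_J$. Let $\alpha$ be the distribution of $\bar X$ given the sample. We apply Jensen's inequality to the samples other than $Y_J$, and then use $\log(1+v)\le v^s/s$ with $s=t/2L$. This gives
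\[
\EE\,\mathrm{KL}\big(\alpha\|\cN(0,P_V)\big)\le\EE\log(1+e^{\iota-L})\le s^{-1}e^{s^2L-st}\le2Le^{-t^2/4L}.
\]
By (F4), we can couple $\bar X$ with a vector $X'$ that is standard Gaussian on $V$ given the sample, so that $\EE\|X'-\bar X\|^2\le4Le^{-t^2/4L}$. Unconditionally, $\bar X$ and $X'$ have the same distribution. Also, $\EE\|\bK_\theta^{1/2}Y_J\|^2=\sum_i\lambda_i^2\varrho_i^2\le2\lambda_1^2L$. Therefore,
\begin{align}\label{eq:ach}
\EE W_2^2(\mu_n,\nu_\theta)\le D+2\EE\langle\bK_\theta^{1/2}Y_J,\bar X-X'\rangle\le D+6\lambda_1Le^{-t^2/8L}.
\end{align}

\paragraph{The loss of $\hat\nu$.}
Put $F_\nu(y)=\int e^{-\|y-z\|^2/2\theta}\nu(dz)$ and $\Lambda_\nu=F_\nu/F_{\nu_\theta}$. Every coupling of $\mu_n$ and $\nu$ has mutual information at most $L$. So \eqref{eq:gibbs} gives
\[
W_2^2(\mu_n,\nu)+2\theta L\ge-\frac{2\theta}n\sum_i\log F_\nu(Y_i).
\]
A Gaussian integral gives $-2\theta\,\EE\log F_{\nu_\theta}(Y)=D+2\theta R$. Taking $\nu=\hat\nu$ and using \eqref{eq:ach},
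\begin{align}\label{eq:lik}
-\EE\,\frac1n\sum_i\log\Lambda_{\hat\nu}(Y_i)\le t+\frac{3\lambda_1L}{\theta}e^{-t^2/8L}.
\end{align}

Let $f$ and $f_\nu$ be the densities on $V$ of $\mu_V$ and $\nu_V*\cN(0,\theta P_V)$. Since $\bK\preceq\theta\bI$ on $V^\perp$, every $z\in V^\perp$ satisfies $\EE e^{(2\langle Y,z\rangle-\|z\|^2)/2\theta}\le1$. As $P_VY$ is independent of $(\bI-P_V)Y$, it follows that
\[
\EE[\Lambda_\nu(Y)\mid P_VY]\le\frac{f_\nu(P_VY)}{f(P_VY)},\qquad\text{and hence}\qquad \EE\Lambda_\nu(Y)^{1/2}\le e^{-D_{1/2}(f,f_\nu)/2}.
\]
We finish with a standard likelihood argument (see \cite{zhang}). For each fixed $\nu$,
\[
\EE\exp\Big(\frac12\sum_i\log\Lambda_\nu(Y_i)+\frac n2D_{1/2}(f,f_\nu)\Big)\le1 .
\]
Summing over $\cG$ and applying Jensen's inequality,
\[
\EE D_{1/2}(f,f_{\hat\nu})\le-\EE\,\frac1n\sum_i\log\Lambda_{\hat\nu}(Y_i)+\frac{2B}n .
\]
Together with \eqref{eq:lik}, this completes the proof.

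\end{appendices}
\end{document}
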